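\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\def\T{\mathcal{T}}
\def\cS{\mathcal{S}}

\title{\LARGE \bf Belief Propagation Min-Sum Algorithm Is Exact Only for \\ Constraint Matrices with a Ratio-Balanced Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Min-Sum algorithm finds the unique optimum of a min-cost flow problem in finitely many iterations. Riazanov, Maximov and Chertkov extended this guarantee to generalized networks whose cycles are ratio-balanced. We show that essentially no further extension is possible.

We determine all real constraint matrices on which Min-Sum is exact for every choice of costs and bounds with a unique optimum. Up to rescaling, they are the ratio-balanced networks with trees attached. For every other matrix with entries $0,\pm1$, the algorithm can fail even in the limit. We also show that the known iteration bound for ratio-balanced networks is asymptotically tight, including its constant.
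\end{abstract}

\section{INTRODUCTION}

The Min-Sum version of Belief Propagation (BP) minimizes a sum of local functions by passing messages in a factor graph. On a tree it is dynamic programming. On graphs with cycles it is known to be correct for only a few families of problems, many of which are linear programs. These include bipartite matching \cite{bss}, matching with a tight relaxation \cite{smw}, and min-cost flow \cite{gsw}. For binary models, Park and Shin \cite{ps} unified such results by a sufficient condition, one part of which is that each variable occurs in at most two factors.

Gamarnik, Shah and Wei \cite{gsw} asked for the broadest class of optimization problems that BP solves. Riazanov, Maximov and Chertkov \cite{rmc} allowed general coefficients in the flow conservation constraints, provided that their ratios multiply to one around each cycle. For these \emph{ratio-balanced} networks they proved that BP reaches a unique optimum within an explicit number of iterations, and they left the speed of convergence for further study. Their structural hypothesis involves the constraint matrix alone. It is therefore natural to ask which other matrices admit the same conclusion.

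The negative results we know of do not answer this question. Sanghavi, Shah and Willsky \cite{ssw} gave an independent set relaxation with a unique optimum on which BP oscillates. Even and Halabi \cite{eh} showed that Min-Sum fails on integer packing and covering problems whose relaxation has a fractional optimum. Lower bounds on the number of iterations were proved for random weights in \cite{bcmr}, and Holldack \cite{hol} showed that the bound of \cite{bss} is tight within a factor of four.

In this paper we answer the question for all real matrices. As in the Hoffman--Kruskal theory of total unimodularity \cite{hk}, we fix the matrix and let the two-sided bounds on constraints and variables vary, together with the costs. Theorem~\ref{main} states that BP is always exact if and only if repeatedly deleting the leaves of the factor graph leaves a ratio-balanced network, up to rescaling. This rules out even very mild extensions of the flow model. For example, BP can fail on three ordinary networks that share a single variable, although that variable lies on no cycle. Theorem~\ref{speed} shows that the iteration bound of \cite{rmc} cannot be improved either, except in lower-order terms.

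The sufficiency part of Theorem~\ref{main} adapts the augmenting path argument of \cite{gsw,rmc}. The main contribution is necessity. We reduce it to five infinite families of submatrices and make BP fail on every member of each family. Three of the families use effects that are familiar in other settings: odd cycles \cite{smw}, stopping sets \cite{di}, and unequal multiplicities of variables in the computation tree \cite{weiss,fkv}. For the other two we show that a flow cycle returns an incoming message with its slope reversed, and that a variable with three neighbors makes these reflections grow.

\section{MATRICES WITH A RATIO-BALANCED CORE}

\subsection{Problem statement}

Let $A=(a_{rj})$ be a real matrix. An \emph{instance} for $A$ is a problem
\begin{equation}
\label{LP}\tag{LP}
\begin{aligned}
&\text{\ttfamily minimize} && \sum_j c_jx_j\\
&\text{\ttfamily subject to} && f_r^-\le \sum_j a_{rj}x_j\le f_r^+ \quad \forall r,\\
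& && l_j\le x_j\le u_j\quad \forall j,
\end{aligned}
\end{equation}
with finite real data. Lower and upper bounds may coincide.

The \emph{factor graph} $F$ is the bipartite graph whose nodes are the rows and columns of $A$, with an edge $rj$ whenever $a_{rj}\ne0$. Its induced subgraphs correspond to submatrices. The \emph{core} of a graph is what remains after repeatedly deleting nodes of degree at most one. The \emph{gain} of a cycle $C=(j_1,r_1,\dots,j_k,r_k)$ of $F$ is
\[
g(C)=\prod_{i=1}^k\left(-\frac{a_{r_ij_i}}{a_{r_ij_{i+1}}}\right),\qquad j_{k+1}=j_1 .
\]
The cycle is \emph{balanced} if $g(C)=1$. This means that any $k-1$ of the equations $a_{r_ij_i}z_{j_i}+a_{r_ij_{i+1}}z_{j_{i+1}}=0$ imply the remaining one.

\begin{definition}
The matrix $A$ has a \emph{ratio-balanced core} if every column in the core of $F$ has exactly two neighbors in the core, and every cycle of $F$ is balanced. The core may be empty.
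\end{definition}

The Generalized Min-Cost Network Flow problem (GMNF) is the case of \eqref{LP} in which $f^-=f^+$, $l=0$, and each column has exactly two nonzero entries, of opposite signs. Rows are then vertices and columns are arcs, with the positive entry at the tail. All gains are positive, and the ratio-balance condition of \cite{rmc} says that they all equal one. We do not include this condition in the term GMNF.

\subsection{Definitions and properties}

To \emph{rescale} a matrix is to multiply its rows and columns by nonzero numbers. This preserves all gains. The next lemma is standard in the theory of generalized networks; see \cite{gk}.

\begin{lemma}
\label{scale}
The entries on any forest in $F$ can be given arbitrary nonzero values by rescaling. Two matrices with the same factor graph and the same gains are rescalings of each other. A matrix whose gains are all $\pm1$ can be rescaled to have entries $0,\pm1$.
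\end{lemma}

\begin{proof}
Root each tree of the forest. Going down from the root, scale each node so that the entry joining it to its parent takes the prescribed value. If the forest is a spanning forest, every other entry is determined by the forest entries and the gain of its fundamental cycle. This gives the second statement. Setting all forest entries to $1$ gives the third.
\end{proof}

In particular, a ratio-balanced core is a rescaled incidence matrix of a directed multigraph. The property can be tested with a linear number of arithmetic operations: compute the core, check the degrees of its columns, orient them, rescale along a spanning forest, and compare the remaining entries with those of the incidence matrix. The matrices with entries $0,\pm1$ that satisfy only the cycle condition are the restricted totally unimodular matrices of \cite{yan}. They form a larger class.

A \emph{lasso} at a column $x$ is a path from $x$ to a row $r$, together with a cycle that meets the path only in $r$. We call $r$ its \emph{junction}.

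\begin{lemma}
\label{obs}
If $A$ does not have a ratio-balanced core, then $F$ has an induced subgraph $H$ of one of the following types:
\begin{enumerate}
\item an unbalanced cycle;
\item a cycle with exactly one chord;
\item a connected graph with minimum degree two and one more edge than nodes, in which all rows have degree two;
\item a cycle through a column $x$ and a lasso at $x$, disjoint apart from $x$;
\item three lassos at a column $x$, disjoint apart from $x$.
\end{enumerate}
In types 2--5, every chordless cycle of $H$ is balanced.
\end{lemma}

\begin{proof}
We may assume that all chordless cycles of $F$ are balanced, since otherwise we have type 1. Some column then has degree at least three in the core. Otherwise all cycles would be chordless, and the core would be ratio-balanced.

Choose an induced subgraph $H$ with as few nodes as possible, subject to having minimum degree at least two and a column of degree at least three. By minimality,

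\smallskip
\noindent $(*)$ every subgraph of $H$ with these two properties, induced or not, contains all nodes of $H$.
\smallskip

We first make an observation about a bridge $xr$ of $H$. The component of $H-xr$ containing $r$ has a cycle. In this component choose a subgraph $Y_r$ with the fewest nodes that consists of a cycle and a path, possibly trivial, from $r$ to the cycle. Then $Y_r$ is induced. Indeed, a chord of the path or of the cycle would give a smaller choice. Any other extra edge joins a node of the path to a node of the cycle. It would allow us to discard the interior of the longer of the two arcs between the latter node and the end of the path.

\emph{Case A: a column $x$ of degree at least three lies on a cycle of $H$.} Let $C$ be a shortest cycle through $x$. It is chordless, so $x$ has a neighbor $r\notin C$.

If $xr$ is a bridge, then by $(*)$ the graph $H$ consists of $C$, $xr$ and $Y_r$. It has type 3 or 4, according to whether its second node of degree three is a column or a row.

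Otherwise let $P$ be a shortest path outside $C$ from $r$ to a node $w$ that has an edge to $C$ other than $rx$. We allow $w=r$. By $(*)$, $C$ and $P$ cover the nodes of $H$. The path $P$ is induced, and all edges from $P$ to $C$ other than $rx$ start at $w$. Suppose there are two such edges, $wp$ and $wq$. If $x\in\{p,q\}$, then $w\ne r$, and $C$ together with $w$ contradicts $(*)$. If $x\notin\{p,q\}$, delete the interior of the arc of $C$ from $p$ to $q$ that avoids $x$. This interior is nonempty because $H$ is bipartite, so we again contradict $(*)$.

Hence there is exactly one such edge $wp$. If $p$ is a column, possibly $x$, then $H$ has type 3. If $p$ is a row, then $H$ consists of three internally disjoint paths from $x$ to $p$. If one of them is a single edge, we have type 2. If none is, all three cycles are chordless and hence balanced. This is impossible by the usual three-path argument (cf.\ \cite{tru}). Give $x$ the value $1$ and propagate it along each path using the homogeneous equations of the inner rows. Let $\alpha_i\ne0$ be the term that path $i$ contributes to row $p$. Balance gives $\alpha_1+\alpha_2=\alpha_1+\alpha_3=\alpha_2+\alpha_3=0$, a contradiction.

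\emph{Case B: no column of degree at least three lies on a cycle.} Let $x$ be a column with three neighbors $r_1,r_2,r_3$. Each edge $xr_i$ is a bridge. By $(*)$, $H$ consists of these three edges and the graphs $Y_{r_i}$. Its nodes of degree three other than $x$ lie on cycles, so they are rows. This is type 5.
\end{proof}

We call these subgraphs, and the corresponding submatrices, \emph{obstructions}.

\section{BELIEF PROPAGATION ALGORITHM FOR LP}

\subsection{Min-Sum algorithm}

Let $\phi_j(z)=c_jz$ on $[l_j,u_j]$ and $\phi_j(z)=+\infty$ elsewhere. We write $r\sim j$ for adjacency in $F$. Starting from $m^0_{r\to j}=0$, the algorithm computes, for $t\ge0$,
\begin{align*}
m^t_{j\to r}(z)&=\phi_j(z)+\sum_{r'\sim j,\ r'\ne r}m^t_{r'\to j}(z),\\
m^{t+1}_{r\to j}(z)&=\min\sum_{k\sim r,\ k\ne j}m^t_{k\to r}(z_k).
\end{align*}
The minimum is over all $(z_k)_{k\sim r}$ that satisfy constraint $r$ and have $z_j=z$. The \emph{belief} after $N$ iterations is
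\[
b_j^N(z)=\phi_j(z)+\sum_{r\sim j}m^N_{r\to j}(z),
\]
and the estimate $\hat x^N_j$ is any minimizer of $b_j^N$. For GMNF this is the algorithm analyzed in \cite{gsw,rmc}. We count $\phi_j$ once in the belief and index iterations by the depth of the computation tree, as the proofs in those papers do.

\begin{definition}
BP is \emph{exact for $A$} if, for every instance with a unique optimum $x^*$ and all sufficiently large $N$, each belief $b_j^N$ has $x_j^*$ as its only minimizer.

BP \emph{fails robustly for $A$} if there are bounds and a nonempty open set of cost vectors with the following property. For each of these costs the optimum $x^*$ is unique, and for infinitely many $N$ some $x^*_j$ is not a minimizer of $b_j^N$.
\end{definition}

A robust failure cannot be repaired by a tie-breaking rule or by a small perturbation of the costs.

\subsection{Computation trees}

The nodes of the computation tree $\T_j^N$ are the non-backtracking walks in $F$ that start at column $j$ and have length at most $2N$. The parent of a walk is obtained by deleting its last step. A walk $v$ is a \emph{copy} of its endpoint $\Gamma(v)$, and it inherits the coefficients, bounds and cost of that node. Columns at depth $2N$ are \emph{boundary columns}. Every other node $v$ is adjacent to exactly one copy of each neighbor of $\Gamma(v)$.

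These data define a linear program on $\T^N_j$. If $x$ is feasible for \eqref{LP}, then $x\circ\Gamma$ is feasible on the tree. We use the standard description of the beliefs \cite{gsw}.

\begin{lemma}
\label{tree}
The value $b_j^N(z)$ is the minimum cost of a feasible solution on $\T_j^N$ whose root has value $z$.
\end{lemma}

\begin{proof}
The message updates are the dynamic programming recursion for this problem, starting at the boundary and ending at the root.
\end{proof}

Consequently, rescaling or translating the variables changes the beliefs only by the same substitution and by additive constants. Rescaling the rows does not change them. We may also pass to submatrices.

\begin{lemma}
\label{sub}
Let $A'$ be a submatrix of $A$. Extend a feasible instance for $A'$ as follows. Give each omitted column the bounds $l_j=u_j=0$ and an arbitrary cost, and give each omitted row bounds that hold throughout the box $l\le x\le u$. On the columns of $A'$, the two instances have the same optima and, up to additive constants, the same beliefs.
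\end{lemma}

\begin{proof}
The statement about optima is immediate. In a computation tree, copies of omitted columns are zero and copies of omitted rows impose no constraint. After they are deleted, the component of the root is the computation tree for $A'$. The other components are feasible and independent of it. Now apply Lemma~\ref{tree}.
\end{proof}

\begin{lemma}
\label{suff}
If $A$ has a ratio-balanced core, then BP is exact for $A$.
\end{lemma}

\begin{proof}
Adding a slack column to each row changes neither the core nor the beliefs of the original columns. So assume that all rows are equalities and, by Lemma~\ref{scale}, that all entries are $0,\pm1$. We may assume that $F$ is connected. If it is a tree, Lemma~\ref{tree} gives the result, so assume that it is not. Deleting the edges of the core then splits $F$ into \emph{pendant trees}, one for each core node. Let $\nu$ be the number of nodes of $F$, and let $N>\nu$.

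Let $x^*$ be the unique optimum. Call a vector $z$ \emph{admissible} if $z_j\ge0$ whenever $x^*_j=l_j$, and $z_j\le0$ whenever $x_j^*=u_j$. By duality there is a vector $\pi$ such that $\bar c=c-A^{\top}\pi$ satisfies $\bar c_jz_j\ge0$ for every $j$ and every admissible $z$. Call column $j$, and each copy of it, \emph{charged} if $\bar c_j\ne0$. Uniqueness of $x^*$ implies:

\smallskip
\noindent (U) the support of every nonzero admissible $z$ with $Az=0$ contains a charged column.
\smallskip

\emph{Step 1: an augmenting subtree.} Suppose that $y$ is optimal on $\T_j^N$ and that $d=y-x^*\circ\Gamma$ is nonzero at the root. Grow a subtree $\cS$ from the root as follows. With each column $v$, include all its child rows. Each such row $\rho$ annihilates $d$, so it has a child $v'$ for which $a_{\rho v'}d_{v'}$ and $a_{\rho v}d_v$ have opposite signs. Include one such child.

Put $h_v=\operatorname{sign}d_v$ on the columns of $\cS$ and $h_v=0$ elsewhere. Every row of the tree annihilates $h$, and $y-\varepsilon h$ is feasible for small $\varepsilon>0$. Hence $\sum_vc_vh_v\le0$. When $c$ is replaced by $\bar c$, the terms involving $\pi$ cancel row by row, except for the rows missing at the boundary. If $\cS$ has $B$ boundary columns, we get
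\[
\sum_v\bar c_vh_v\le\|\pi\|_1B .
\]
Each $h_v$ has an admissible sign, so a column of $\cS$ contributes $|\bar c_v|$ to this sum. Thus $\cS$ has at most $\kappa B$ charged columns, where $\kappa$ depends only on the instance.

\emph{Step 2: the shape of $\cS$.} The \emph{spine} consists of the copies of core nodes in $\cS$. It is connected, because a non-backtracking walk that leaves the core cannot return. Rows have degree two in $\cS$ and core columns have two core neighbors, so the spine is a path.

Deleting the edges of the spine splits $\cS$ into \emph{pieces}, one for each spine node. The map $\Gamma$ sends each piece into the corresponding pendant tree. It does so injectively, since a locally injective homomorphism between trees is injective. If the spine is empty, $\Gamma$ is injective on all of $\cS$ for the same reason.

We claim the following. If a subpath of the spine has two nodes with the same image, and its pieces contain no boundary column, then these pieces contain a charged column.

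Take a shortest part $v_0,\dots,v_k$ of this subpath with $k>0$ and $\Gamma(v_0)=\Gamma(v_k)$. Its image is a cycle $Z$. Let $U$ be the union of the pieces of the columns among $v_1,\dots,v_k$. Since $\Gamma$ is injective on $U$, it carries $h|_U$ to a nonzero admissible vector $z$. We check that $Az=0$. A core row outside $Z$ does not meet the support of $z$. A row of $Z$ meets it in its two neighbors on $Z$. All but one of these rows annihilate $z$ by construction, and the last does so because $Z$ is balanced. Finally, a non-core row that meets the support has a copy in $U$, since $U$ has no boundary column. This copy is unique and both its neighbors in $\cS$ belong to $U$, so the row annihilates $z$. The claim now follows from (U).

\emph{Step 3: counting.} Each piece has at most $\nu$ nodes. A piece with a boundary column therefore has a spine node of depth greater than $2N-\nu$. A path has at most two nodes at each depth, so there are at most $2\nu$ spine nodes this deep, and $B\le2\nu^2$. The other spine nodes form a subpath. By the claim, the pieces of any $\nu+1$ consecutive nodes of this subpath contain a charged column. By Step 1 there are at most $2\kappa\nu^2$ charged columns. Hence the size of $\cS$ is bounded independently of $N$.

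For large $N$ it follows that $B=0$, so $\cS$ has no charged column. By the claim, $\Gamma$ is injective on the spine, and hence on $\cS$. It therefore carries $h$ to a nonzero admissible vector $z$ with $Az=0$ and no charged column in its support. This contradicts (U).
\end{proof}

\subsection{Failure on the obstructions}

In each of the next four lemmas we first rescale the obstruction by Lemma~\ref{scale}. Errors refer to the rescaled variables.

\begin{lemma}
\label{t1}
BP fails robustly for an obstruction of type 1. If its gain is $-1$, the error equals $1$ infinitely often.
\end{lemma}

\begin{proof}
Let $g\ne1$ be the gain. Take the constraints $x_1=x_2$, \dots, $x_{k-1}=x_k$, $gx_k=x_1$, with all variables in $[-1,1]$. The only feasible point is $0$. Let $c\ne0$ be arbitrary.

Unroll the cycle into a path with columns indexed by $\mathbb Z$, and extend $c$ periodically. The solutions of the equations on this path are the multiples of the sequence $h$ with $h_1=\dots=h_k=1$ and $h_{i+k}=gh_i$. The computation tree of column $j$ is the window $|i-j|\le N$. So $b_j^N$ is finite exactly on an interval $[-\rho,\rho]$ with $\rho>0$, and is linear there with slope
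\[
h_j^{-1}\sum_{|i-j|\le N}c_ih_i .
\]
Suppose that all these slopes vanish at both iterations $N$ and $N+1$. Then the sequence $c_ih_i$ has the coprime periods $2N+1$ and $2N+3$, so it is constant. A shift by $k$ multiplies it by $g$, so it is zero, contrary to $c\ne0$. Hence at one of any two consecutive iterations some belief is minimized only at $\rho$ or only at $-\rho$. If $g=-1$, then $\rho=1$.
\end{proof}

\begin{lemma}
\label{t2}
For an obstruction of type 2 and every $\theta\in[0,1]$, there is an instance with unique optimum $(\theta,\dots,\theta)$ in which all beliefs at all iterations are zero on $[0,1]$ and infinite elsewhere.
\end{lemma}

\begin{proof}
Let the chord join column $x$ to row $r$. Deleting $r$ leaves a path through $x$ whose ends are columns $y$ and $y'$. Rescale so that each row of the path is the difference of its two variables, and $a_{rx}=-1$. Balance of the two chordless cycles gives $a_{ry}=a_{ry'}=1$.

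Take zero costs and bounds $[0,1]$. Require consecutive variables on the path to be equal, and let row $r$ be
\[
y+y'-x=\theta .
\]
The only feasible point is $(\theta,\dots,\theta)$. In each constraint, any value in $[0,1]$ of one variable extends to a solution with the other variables in $[0,1]$. For row $r$ this holds because $\theta+x\in[0,2]$ and $y-\theta,\,y'-\theta\in[-1,1]$. By induction, all messages vanish on $[0,1]$.
\end{proof}

These beliefs do not depend on $\theta$, so no rule for choosing among their minimizers can recover the optimum from them.

\begin{lemma}
\label{t3}
BP fails robustly for an obstruction of type 3, with error $1$ infinitely often.
\end{lemma}

\begin{proof}
Regard the columns as vertices and the rows as edges of a multigraph $G$. It is connected, has no loops, has one more edge than vertices, and has degrees $d_k\ge2$. All cycles of the obstruction are chordless and hence balanced. We may therefore take the constraints to be $x_k=x_{k'}$ for the edges $kk'$, with all variables in $[0,1]$.

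Fix a vertex $j$, and let $n_k(N)$ be the number of non-backtracking walks in $G$ from $j$ to $k$ of length at most $N$. All variables in $\T_j^N$ must be equal, so
\begin{equation}
\label{count}
b_j^N(z)=z\sum_kn_k(N)c_k,\qquad 0\le z\le1 .
\end{equation}
For $N\ge1$, summing over the edges $k'k$ at $k$ gives
\begin{equation}
\label{rec}
\sum_{k'k}n_{k'}(N)=n_k(N+1)+(d_k-1)n_k(N-1).
\end{equation}
Indeed, the left side counts non-backtracking walks of length at most $N$ followed by one step into $k$. Of these, $n_k(N+1)-[k=j]$ remain non-backtracking, and $(d_k-1)n_k(N-1)+[k=j]$ reverse their previous step.

Let $\bar n(N)$ be the average of the numbers $n_k(N)$. We claim that the vector $(n_k(N)/\bar n(N))_k$ does not tend to the all-ones vector $\mathbf 1$. Suppose it does. Since $\bar n(N+1)=O(\bar n(N))$, equation \eqref{rec} gives, for every $k$,
\[
\bar n(N+1)=d_k\bar n(N)-(d_k-1)\bar n(N-1)+o(\bar n(N)).
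\]
If two degrees differ, subtraction gives $\bar n(N-1)/\bar n(N)\to1$. But $\bar n$ grows exponentially, because a non-backtracking walk cannot stay among vertices of degree two for more than $|V(G)|$ steps. If all degrees equal $d$, then $(d-2)|V(G)|=2$, so $G$ consists of two vertices joined by three edges. The two counts then have sum $3\cdot2^N-2$ and difference $(-2)^N$. Both cases are contradictory, which proves the claim.

Some subsequence of these vectors therefore has a limit $p\ne\mathbf 1$. Its coordinates have average $1$, so $p$ and $\mathbf 1$ are linearly independent. Thus the open set $\{c:\ \mathbf 1\cdot c>0>p\cdot c\}$ is nonempty. For $c$ in this set the unique optimum is $0$, whereas by \eqref{count} the only minimizer of $b_j^N$ is $1$ for infinitely many $N$.
\end{proof}

\begin{lemma}
\label{t45}
BP fails robustly for an obstruction of type 4 or 5, with error $1$ infinitely often.
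\end{lemma}

\begin{proof}
In each lasso, let $y_1,\dots,y_q$ be the columns of its cycle in order, with $y_1$ and $y_q$ adjacent to the junction $r$. Let $x'$ be the third neighbor of $r$; possibly $x'=x$. Since all cycles are balanced, we may take the constraint at each junction to be
\[
x'=y_1-y_q,
\]
and every other constraint to be the equality of its two variables. The $y$-variables range over $[0,1]$ and all others over $[-1,1]$. Take $c_x\in(1,2)$ and all other costs in $(0,\eta)$, where $\eta>0$ will depend only on the obstruction $H$.

At a feasible point the $y$-variables of each lasso are equal, so all other variables vanish. Hence $0$ is the unique optimum. Below we restrict each message to the range of its variable and ignore additive constants. Constants in $O(\cdot)$ depend only on $H$.

\emph{Step 1: a lasso reverses slopes.} We show by induction on time that all messages to or from $y$-variables are linear, and that all other messages have the form $sz+w|z|$ with $w\ge0$. We call $s$ the \emph{slope} and $w$ the \emph{kink}. Columns add such functions and equality rows pass them on, so only the junctions need attention.

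At time $t$, let $y_1$ and $y_q$ send the slopes $\lambda^t$ and $\mu^t$ to $r$, and let $x'$ send $S^tz+W^t|z|$. We include $\lambda^t+\mu^t\ge0$ in the induction. Minimizing $\lambda^ty_1+\mu^ty_q$ subject to $y_1-y_q=z$ then gives
\begin{equation}
\label{out}
m^{t+1}_{r\to x'}(z)=\frac{\lambda^t-\mu^t}{2}\,z+\frac{\lambda^t+\mu^t}{2}\,|z| .
\end{equation}
Let $[a]_W$ be the point of $[-W,W]$ nearest to $a$. For $y\in[0,1]$,
\[
\min_{0\le v\le1}\bigl(av+W|v-y|\bigr)=[a]_W\,y+\text{const},
\]
since a minimizer is $v=0$ if $a>W$, $v=1$ if $a<-W$, and $v=y$ otherwise. Hence the messages from $r$ to $y_q$ and $y_1$ are linear. They travel around the cycle and collect its total cost $\omega=\sum_ic_{y_i}$. This gives
\begin{equation}
\label{loop}
\begin{aligned}
\lambda^{t+q}&=\omega-S^t+[\lambda^t+S^t]_{W^t},\\
\mu^{t+q}&=\omega+S^t+[\mu^t-S^t]_{W^t}.
\end{aligned}
\end{equation}
For $t<q$, both $\lambda^t$ and $\mu^t$ are partial sums of the costs on the cycle, so they lie in $(0,\omega]$. The map $a\mapsto[a]_W$ is odd, nondecreasing and $1$-Lipschitz. Adding the equations \eqref{loop} therefore yields
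\[
2\omega\le\lambda^{t+q}+\mu^{t+q}\le2\omega+\lambda^t+\mu^t .
\]
This completes the induction. It also shows that the kink in \eqref{out} is at most $\omega(t+1)$, whatever the incoming messages are. Subtracting the equations \eqref{loop} shows that the slope of $m^{t+q+1}_{r\to x'}$ differs from $-S^t$ by at most $W^t$.

\emph{Step 2: the recursion at $x$.} Let $s_i(t)$ and $w_i(t)$, for $i=1,2,3$, be the slopes and kinks of the three messages entering $x$ at time $t$. Then $b_x^t(z)=\beta(t)z+w(t)|z|$, where
\[
\beta(t)=c_x+\sum_is_i(t),\qquad w(t)=\sum_iw_i(t).
\]
The message leaving $x$ along edge $i$ has slope $\beta-s_i$ and kink $w-w_i$. We set all these sequences to zero at negative times.

Suppose that edge $i$ starts a lasso with $p$ equality rows on its path, and put $D_i=2p+q+1$. Passing along this path takes $p$ iterations, preserves the kink, and changes the slope by $O(\eta)$. By Step 1, $w_i(t)=O(\eta(t+1))$ and
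\begin{equation}
\label{lasso}
s_i(t)=-(\beta-s_i)(t-D_i)+e_i(t),
\end{equation}
where $|e_i(t)|\le w(t-D_i)+O(\eta)$. This includes the times $t<D_i$, at which the message depends only on costs smaller than $\eta$.

In type 4, let edges $1$ and $2$ lie on the cycle through $x$, and let this cycle have $k$ rows. A message leaving along one of these edges returns along the other, so
\begin{equation}
\label{cyc}
\begin{aligned}
s_1(t)&=(\beta-s_2)(t-k)+e_1(t),\\
s_2(t)&=(\beta-s_1)(t-k)+e_2(t),
\end{aligned}
\end{equation}
with $e_1(t),e_2(t)=O(\eta)$. Also $w_i(t)=w_i(t-k)+w_3(t-k)$ for $i=1,2$. In both types we conclude that
\begin{equation}
\label{poly}
w(t)+\sum_i|e_i(t)|=O\bigl(\eta(t+1)^2\bigr).
\end{equation}

\emph{Step 3: instability.} Write $\hat\beta(\zeta)=\sum_{t\ge0}\beta(t)\zeta^t$, and similarly for the other sequences. As formal power series, \eqref{lasso} and \eqref{cyc} become
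\begin{align*}
(1-\zeta^{D_i})\hat s_i&=-\zeta^{D_i}\hat\beta+\hat e_i,\\
(1+\zeta^k)(\hat s_1+\hat s_2)&=2\zeta^k\hat\beta+\hat e_1+\hat e_2 .
\end{align*}
Substituting into the definition of $\beta$ gives
\begin{equation}
\label{gf}
\Phi(\zeta)\hat\beta(\zeta)=\frac{c_x}{1-\zeta}+R(\zeta),
\end{equation}
where, for types 4 and 5 respectively,
\begin{align*}
\Phi(\zeta)&=1-\frac{2\zeta^k}{1+\zeta^k}+\frac{\zeta^{D_3}}{1-\zeta^{D_3}},\\
\Phi(\zeta)&=1+\sum_{i=1}^3\frac{\zeta^{D_i}}{1-\zeta^{D_i}} .
\end{align*}
Here $R$ is the sum of the series $\hat e_i$, each divided by its factor $1-\zeta^{D_i}$ or $1+\zeta^k$. By \eqref{poly}, $R$ converges for $|\zeta|<1$, and $|R(\zeta)|\le K(\zeta)\eta$ with $K(\zeta)$ depending only on $H$ and $\zeta$.

In both types $\Phi(0)=1$ and $\Phi(\infty)=-2$. Multiplying $\Phi$ by the product of the displayed denominators therefore gives a polynomial with constant term $1$ and leading coefficient $\pm2$. The product of its roots has modulus $1/2$, so it has a root $\zeta_0$ with $|\zeta_0|<1$. The denominators do not vanish there, so $\Phi(\zeta_0)=0$.

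Choose $\eta$ with $K(\zeta_0)\eta<1/2$. Since $|c_x/(1-\zeta_0)|>1/2$, the right side of \eqref{gf} is nonzero at $\zeta_0$. If $|\beta(t)|\le w(t)$ held for all large $t$, then by \eqref{poly} the series $\hat\beta$ would converge in the open unit disc, and the left side would vanish at $\zeta_0$. Hence $|\beta(t)|>w(t)$ for infinitely many $t$. At each such time $b_x^t$ is strictly monotone on $[-1,1]$, and its only minimizer is $1$ or $-1$.
\end{proof}

\subsection{Main results}

\begin{theorem}
\label{main}
BP is exact for a real matrix $A$ if and only if $A$ has a ratio-balanced core. If $A$ does not have one, then the following also hold.
\begin{enumerate}
\item[(a)] If all gains are $\pm1$, in particular if $A$ has entries $0,\pm1$, then there are an instance with a unique optimum $x^*$ and an $\varepsilon>0$ such that, for infinitely many $N$, some $b_j^N$ has a minimizer at distance at least $\varepsilon$ from $x_j^*$.
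\item[(b)] If no induced subgraph of $F$ is a cycle with exactly one chord, then BP fails robustly for $A$.
\item[(c)] If every column has at most two nonzero entries, then BP fails robustly on instances with $f^-=f^+$ and $l=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{suff}. If $A$ does not have a ratio-balanced core, Lemma~\ref{obs} gives an obstruction. One of Lemmas \ref{t1}--\ref{t45} gives a failing instance for it, and Lemma~\ref{sub} extends this instance to $A$. This proves necessity.

Under the hypothesis of (a), an obstruction of type 1 has gain $-1$, so all four lemmas give an error bounded away from zero. Under the hypothesis of (b), type 2 does not occur. The other types fail robustly, and the costs of the omitted columns are arbitrary.

Under the hypothesis of (c), only type 1 occurs. The omitted rows meet only omitted columns, so they can be taken to be equalities with right side zero. A translation of the variables then gives $l=0$.
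\end{proof}

Two special cases are worth stating. On a given generalized network, BP is exact for all GMNF instances with a unique optimum if and only if the network is ratio-balanced. This is the converse of the theorem of \cite{rmc}. For a matrix with entries $0,1$, a cycle with $k$ rows has gain $(-1)^k$. So BP is exact if and only if the core is the incidence matrix of a bipartite multigraph.

For networks, the errors in Lemma~\ref{t1} are nonzero but tend to zero. One might hope that approximate balance at least gives approximate correctness. It does not.

\begin{proposition}
\label{near}
Let $1/2<\gamma<1$. Consider the network on $\mathbb Z_5$ with arcs $(i,i+1)$ and $(i,i+2)$. Give each arc coefficient $1$ at its tail, coefficient $-\gamma$ at its head, cost $-1$ and capacity $1$, and let all right sides be zero. The only feasible flow is $0$, but $\hat x_e^N=1$ for every arc $e$ and every $N\ge1$.
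\end{proposition}

\begin{proof}
The sum of the constraints is $(1-\gamma)\sum_ex_e=0$, so $0$ is the only feasible flow.

In $\T^N_e$, call a non-root arc \emph{inward} if its head is its parent, and \emph{outward} otherwise. Give the root and all inward arcs the value $1$, and assign values to the outward arcs from the root down. If the parent arc of a vertex leaves that vertex, it carries $1$, and the single outward child receives $2\gamma-1$. If the parent arc enters the vertex and carries $z\in[0,1]$, each of the two outward children receives $\gamma(1+z)/2$. This solution is feasible.

Let $\pi_0=0$ and $\pi_{k+1}=1+\gamma\pi_k$; this sequence is strictly increasing. For $1\le k\le N$, add $\pi_k$ times each constraint at depth $2(N-k)+1$ to the objective. This does not change the cost of a feasible solution. An outward child of such a vertex now has cost $-1+\pi_k-\gamma\pi_{k-1}=0$. An inward child has cost $\pi_{k-1}-\pi_{k+1}<0$, and the root has cost $\pi_N-\pi_{N+1}<0$. Hence our solution is optimal, and every optimal solution has value $1$ at the root.
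\end{proof}

We turn to the number of iterations on ratio-balanced networks, and first recall the parameters of \cite{rmc}. The residual network of $x^*$ contains each arc with $x^*_e<u_e$, and the reverse of each arc with $x_e^*>0$, with its cost and coefficients negated. Pushing one unit into the first arc of a directed path or cycle $e_1,\dots,e_k$ sends amounts $h_1=1,h_2,\dots,h_k$ through its arcs. Its \emph{cost} is $\sum_ic_{e_i}h_i$, and the \emph{reducer} of a path is $\min_{i\ge2}h_i$.

In the residual network, let $L$ be the largest absolute cost of a simple path, $T$ the smallest reducer of such a path, and $\sigma$ the smallest cost of a cycle. The theorem of \cite{rmc} states that, on a ratio-balanced network with $n$ vertices and a unique optimum, $\hat x^N=x^*$ whenever
\begin{equation}
\label{upper}
N\ge\frac{nL}{2\sigma T}+n .
\end{equation}
As in \cite{hol}, our lower bound puts one profitable arc at the boundary of the computation tree.

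\begin{theorem}
\label{speed}
(a) For all $n\ge4$, $0<T\le1$ and $0<\sigma\le L$, there is a ratio-balanced GMNF instance with these parameters and a unique optimum such that $\hat x^N\ne x^*$ whenever
\[
1\le N<\frac{(n-1)L}{2\sigma T}.
\]
(b) For all $n\ge8$, there is a ratio-balanced GMNF instance with $n$ vertices, a unique optimum, and all data in $\{-1,0,1,2\}$, such that $\hat x^N\ne x^*$ whenever $n-3\le N<2^{n-5}$.

Both statements hold for every tie-breaking rule.
\end{theorem}

\begin{proof}
(a) Take a directed cycle on $v_1,\dots,v_{n-1}$ whose arcs have coefficients $\pm1$, cost $\sigma/(n-1)$ and capacity $2$. Add a vertex $v_0$ and an arc $e_0=(v_0,v_1)$ with coefficients $1$ and $-T$, cost $-L$ and capacity $1$. All right sides are zero. The constraint at $v_0$ forces $x_{e_0}=0$, so $x^*=0$ is the unique optimum. The residual network is the network itself, and its parameters are $L$, $T$ and $\sigma$.

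The computation tree of a cycle arc is a directed path of $2N+1$ arcs through $2N$ vertices, with a copy of $e_0$ at each copy of $v_1$. Such a copy is forced to be zero unless it is attached to the first or last of these vertices. Choose the root so that the first vertex is a copy of $v_1$.

Consider a feasible solution with root value $0$. Flow is nondecreasing along the path. So the first copy of $e_0$ carries $0$, and every path arc carries at most $T$. Add $1$ to that copy of $e_0$, and add $T$ to the $2N$ path arcs after it. The solution remains feasible, and its cost changes by $-L+2NT\sigma/(n-1)<0$. Thus $0$ does not minimize the belief of the root.

(b) Let the cycle be a triangle with costs $1$ and capacities $2$. Replace $e_0$ by a directed chain of $m=n-3$ arcs ending at $v_1$. Each chain arc has coefficient $2$ at its tail, coefficient $-1$ at its head, and capacity $1$. The first has cost $-1$ and the others have cost $0$. Again $x^*=0$ is the unique optimum.

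For $N\ge m$, choose the root so that the $(N-m+1)$-th vertex before it is a copy of $v_1$. The chain attached there is complete, and its first arc is a boundary column. One unit on that arc sends $2^{1-m}$ into the path.

In a feasible solution with root value $0$, all chains before the root carry zero. A chain after the root can carry flow only if it reaches the boundary. If it does so after $i$ arcs, it supplies at most $2^{1-i}$. The values of $i$ for different chains differ by at least three, so every path arc carries at most $8/7$. We may therefore add one unit to the first arc of the chosen chain and propagate it forward. The cost changes by at most $-1+2N\cdot2^{1-m}$, which is negative for $N<2^{n-5}$.
\end{proof}

The ratio of \eqref{upper} to the bound in (a) tends to $1$ as $n$ and $L/(\sigma T)$ grow. So neither the factor $1/T$ nor the constant $1/2$ can be improved. Part (b) shows that the pseudo-polynomial bound for ordinary flows with integer data \cite{gsw} does not extend to ratio-balanced networks.

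\section{CONCLUSIONS}

Up to rescaling and attaching trees, ratio-balanced networks are the only constraint matrices on which Min-Sum is exact for all costs and bounds. Their known iteration bound is asymptotically the best possible in terms of its parameters. A guarantee for any other matrix must restrict the data, weaken the conclusion, or change the algorithm.

We leave two questions open. The first is whether every cycle with one chord also admits a robust failure. If so, the hypothesis of Theorem~\ref{main}(b) could be dropped.

The second is the classification when only equality constraints are allowed. Theorem~\ref{main}(c) settles it for at most two nonzero entries per column, but in general the class is larger. Consider the matrix with a row $x_j-x_k$ for each edge of the complete graph on four vertices. With equality constraints the feasible set is a point or a segment, and for $N\ge1$ each belief has the correct domain and the slope in \eqref{count}. By \eqref{rec}, the difference $\Delta$ of any two counts satisfies $\Delta(N+1)=-\Delta(N)-2\Delta(N-1)$. It is therefore $O(2^{N/2})$, while the counts have sum $3\cdot2^N-2$. So the slope eventually has the sign of $\sum_kc_k$ whenever this sum is nonzero, and BP finds every unique optimum.

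\end{document}
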